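# Heritability estimation with several genetic similarity representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity matrix built from whitened genotypes gives heritability estimates that are valid under every genetic architecture. Matrices that encode an architecture give biased estimates when that architecture is wrong. We ask what happens when both kinds are fitted in one variance component model. We consider arbitrary fixed effects and Gaussian genotypes with $p$ proportional to $n$, whitened by the population covariance or by a pooled sample covariance.

The usual estimator, which sums the fitted components, generally loses its robustness. With population whitening, it is consistent for all effects if and only if the weight matrices asymptotically span a Jordan algebra. In contrast, the fitted residual variance and the posterior mean of the genetic variance remain root-$n$ consistent, whichever matrices are added. At a stable maximiser of the likelihood, their asymptotic covariance matrix is never larger than that of the one-component whitened estimator, however misspecified the added matrices are. Outside the least squares case, it is strictly smaller as soon as the effects align with an added matrix. The one-component estimator is therefore asymptotically dominated. Consistency extends to non-Gaussian genotypes.

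## 1 Introduction

### 1.1 Background and motivation

The SMILE method of Wang and Lin (2026) estimates heritability by fitting the working covariance $\theta^2S+\sigma^2I$, where $S=XWX^\top$ is a weighted Gram matrix of the genotypes. The choice of $W$ is a compromise. The precision matrix decouples the genetic effects from the spectrum of $S$, so it is valid for all effects. The identity matrix, or weights based on linkage disequilibrium (LD) and annotations, may describe the trait better, but it produces bias when decoupling fails. Wang and Lin describe this as a trade-off between bias and variance.

Their framework uses one similarity matrix at a time, although variance component software can fit several. Does a valid representation remain valid when invalid ones are fitted beside it? If so, what does it cost in variance? One would expect the misspecified components to introduce bias and the extra parameters to inflate the standard error. We show that neither happens, provided the genetic variance is read from the fit in the right way.

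### 1.2 Problem formulation and definition

Let $y=X\beta+\varepsilon$. The rows of the $n\times p$ genotype matrix $X$ have covariance $\Sigma$, the noise has variance $\sigma^2$, and $\beta$ is fixed and arbitrary. We use two whitening matrices considered by Wang and Lin:

- **(a)** the population covariance, $\Sigma_0=\Sigma$;
- **(b)** the pooled covariance $\Sigma_0=(X^\top X+X_E^\top X_E)/(n+n_E)$, where $X_E$ holds $n_E\ge0$ supplementary genotypes.

In case (b), $\Sigma_0$ need not be consistent for $\Sigma$. The whitened similarity matrix is $S_0=X\Sigma_0^{-1}X^\top/p$. The targets are
$$\sigma^2,\qquad \theta^2=\beta^\top\Sigma_0\beta,\qquad h^2=\theta^2/(\theta^2+\sigma^2).$$
In case (b), $\theta^2$ is the genetic variance among the genotyped individuals. It differs from $\beta^\top\Sigma\beta$ by $O_P\{(n+n_E)^{-1/2}\}$.

For a linear space $\mathcal W$ of symmetric weight matrices, the working model and its log-likelihood are
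$$V=XWX^\top+sI\quad(W\in\mathcal W),\qquad \ell(V)=-\tfrac12\log\det V-\tfrac12y^\top V^{-1}y .$$
Components may be negative as long as $V\succ0$. A fit $(\hat s,\hat W)$ gives $\hat\sigma^2=\hat s$, the predictor $\hat\beta=\hat WX^\top\hat V^{-1}y$, and two estimators of the genetic variance:
$$\hat\theta^2_{\rm sum}=\operatorname{tr}(\Sigma_0\hat W),\qquad
\hat\theta^2_{\rm post}=\hat\beta^\top\Sigma_0\hat\beta+\operatorname{tr}\{\Sigma_0(\hat W-\hat WX^\top\hat V^{-1}X\hat W)\}.\tag{1.1}$$
The first is asymptotically the usual sum of trace-normalised components. If $\hat W\succeq0$, the two are the prior and posterior means of $\beta^\top\Sigma_0\beta$ under $\beta\sim N(0,\hat W)$. When $\mathcal W$ is spanned by $\Sigma_0^{-1}$, both equal the SMILE estimator with $S=S_0$. We call this the *one-component estimator*.

### 1.3 Related literature and challenges

*One-component likelihood.* Jiang et al. (2016) prove consistency under sparse random effects. For fixed effects and isotropic designs, consistency and asymptotic normality are due to Dicker and Erdogdu (2016), with a non-Gaussian extension by Hu and Li (2022). Ma and Dicker (2019) treat the whitened, or Mahalanobis, kernel. Wang and Lin (2026) give a decoupling condition for a general single matrix.

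*Several components.* The standard relatedness matrix (Yang et al., 2010) is often reweighted (Speed et al., 2012) or stratified (Yang et al., 2015) to reduce bias. Gal, Sankararaman and Rosset (2026) give exact bias formulas for moment estimators with omitted components. The likelihood equations are nonlinear, so those formulas do not apply. The rotation argument of Dicker and Erdogdu also fails, because the added matrices make the estimator depend on the direction of $\beta$.

*Debiased penalised regression.* Consistent estimators of the noise level or signal strength can be built from a convex penalised fit (Bayati, Erdogdu and Montanari, 2013; Bellec, 2023; Li and Sur, 2023; Song, Lin and Sur, 2024). The corrections in Section 2.1 are of this type, with a generalised ridge penalty. What we add is that the likelihood performs these corrections by itself once $S_0$ is in the model, together with the limit law, the variance comparison and the converse results.

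Several other ideas have precedents. Schreck, Piepho and Schlather (2019) advocate the posterior mean of the genetic variance under a correct random-effects model. Jordan algebras enter variance component theory through Seely (1971) and Jensen (1988). The role of $S_0$ resembles that of the targeting direction of van der Laan and Rubin (2006). Our variance comparison is analogous to Lin's (2013) theorem on regression adjustment in experiments.

### 1.4 Overview of the framework and contributions

We prove three results.

1. **Robustness.** If $\Sigma_0^{-1}\in\mathcal W$, every well-conditioned solution of the likelihood equations gives root-$n$ consistent $(\hat\theta^2_{\rm post},\hat\sigma^2)$, for all $\beta$.
2. **Efficiency.** The added matrices affect the limit law through one scalar $\tau$, which equals $\theta^2$ in the one-component model. A gain in likelihood forces $\tau<\theta^2$, and this reduces the whole covariance matrix.
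3. **Necessity.** With population whitening, $\hat\sigma^2$ is robust only if $\mathcal W$ asymptotically contains $\Sigma^{-1}$. The usual sum is then robust only if $\mathcal W$ is also asymptotically closed under $W\mapsto W\Sigma W$.

### 1.5 Organization and notation

Sections 2, 3 and 4 state these results in turn, and Section 5 discusses their limits. Proofs are in the appendices.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the positive semi-definite order. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$.

## 2 The multi-component framework

### 2.1 Estimating equations

Put
$$Z=p^{-1/2}X\Sigma_0^{-1/2},\qquad b=\Sigma_0^{1/2}\beta,\qquad T=p\,\Sigma_0^{1/2}W\Sigma_0^{1/2},$$
and let $\mathcal T$ be the image of $\mathcal W$. Then
$$y=\sqrt p\,Zb+\varepsilon,\qquad\theta^2=|b|^2,\qquad S_0=ZZ^\top,\qquad V=ZTZ^\top+sI .$$
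The condition $\Sigma_0^{-1}\in\mathcal W$ becomes $I\in\mathcal T$. We identify $V$ with $\vartheta=(s,T)$ and set $|\vartheta|^2=s^2+\operatorname{tr}(T^2)/p$.

Twice the derivative of $\ell$ in the direction $S$ is
$$\Psi_V(S)=y^\top V^{-1}SV^{-1}y-\operatorname{tr}(V^{-1}S).$$
Let $\mathcal V_\epsilon$ be the part of the model with $\epsilon I\preceq V\preceq\epsilon^{-1}I$. A *root* is a fit that, with probability tending to one, lies in $\mathcal V_\epsilon$ for a fixed $\epsilon>0$ and satisfies
$$\Psi_V(I)=0,\qquad\Psi_V(ZMZ^\top)=0\quad(M\in\mathcal T).\tag{2.1}$$
For an *approximate root*, the left sides need only be $o_P(n)$, uniformly over $\|M\|\le1$.

We also define estimators at fits that are not roots, such as fits with non-negativity constraints. For any $V$, let
$$\tau=\frac{n-s\operatorname{tr}V^{-1}}{\operatorname{tr}(V^{-1}S_0)},\qquad\omega=\frac{p}{\operatorname{tr}(V^{-1}S_0)}-\tau .\tag{2.2}$$
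For $w=(a,a')^\top$, let
$$S_w=aZ(T+\omega I)^2Z^\top+c_1S_0+c_0I,\qquad A_w=V^{-1}S_wV^{-1},$$
where $(c_0,c_1)$ solves the linear equations $\operatorname{tr}(A_wS_0)=ap$ and $\operatorname{tr}A_w=a'p$. The *corrected estimators* are
$$\tilde\theta^2(V)=\frac{\operatorname{tr}T+\Psi_V(S_{(1,0)})}{p},\qquad\tilde\sigma^2(V)=s+\frac{\Psi_V(S_{(0,1)})}{p}.\tag{2.3}$$
In these coordinates, (1.1) reads $\hat\theta^2_{\rm post}=\{\operatorname{tr}\hat T+\Psi_{\hat V}(Z\hat T^2Z^\top)\}/p$. Hence, if $I\in\mathcal T$, at every root
$$\tilde\theta^2=\hat\theta^2_{\rm post},\qquad\tilde\sigma^2=\hat\sigma^2 .\tag{2.4}$$

### 2.2 Robustness of the estimators

**Assumption 1.** The genotype vectors are independent $N(0,\Sigma)$ with $\Sigma\succ0$. The noise is independent of them and is $N(0,\sigma^2I)$, with $\sigma^2>0$ fixed. The sequence $\beta^\top\Sigma\beta$ is bounded, and $p/n\to c\in(0,\infty)$. In case (b), $n/(n+n_E)\to\nu$ with $c\nu<1$. In case (a), put $\nu=0$.

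**Assumption 2.** The space $\mathcal T$ has fixed dimension and depends on the data at most through $\Sigma_0$. For a constant $K$, every $T\in\mathcal T$ satisfies $\|T\|^2\le K\operatorname{tr}(T^2)/p$.

Assumption 2 excludes components of negligible rank. In case (b) it allows weights computed from the pooled LD matrix. Neither assumption relates $\beta$ to $\mathcal W$.

**Theorem 1.** *Under Assumptions 1 and 2, for each fixed $\epsilon>0$,*
$$\sup_{V\in\mathcal V_\epsilon}\big\{|\tilde\theta^2(V)-\theta^2|+|\tilde\sigma^2(V)-\sigma^2|\big\}=O_P(n^{-1/2}).$$
*In particular, if $I\in\mathcal T$, then $(\hat\theta^2_{\rm post},\hat\sigma^2)$ is root-$n$ consistent at every root.*

The mechanism is simplest for $\hat\sigma^2$. The $p$ unknown effects enter the expected equations for $I$ and $S_0$ through the same single quadratic form. One parameter absorbs that form, and the other must equal $\sigma^2$.

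Consistency also holds under the design model of Wang and Lin.

**Theorem 2.** *In case (a), suppose that $X\Sigma^{-1/2}$ and $\varepsilon/\sigma$ have i.i.d. entries from fixed laws with mean zero, variance one and finite fourth moments. Keep the other parts of Assumptions 1 and 2. Then Theorem 1 holds with $o_P(1)$ in place of $O_P(n^{-1/2})$.*

## 3 Efficiency under misspecified components

### 3.1 The limit distribution

Call a fit *stable* if $|\hat\vartheta-\vartheta_n|=o_P(1)$ for some $\vartheta_n$ that is independent of the data given $(\Sigma_0,S_0)$. A maximiser is stable whenever the expected log-likelihood has a well-separated maximum, which is the usual condition for misspecified models (White, 1982). Proposition 1 below verifies stability in three settings.

Let $V_\tau=\tau S_0+\sigma^2I$, and let
$$\mathcal I(\tau)=\frac12\begin{pmatrix}\operatorname{tr}(V_\tau^{-2}S_0^2)&\operatorname{tr}(V_\tau^{-2}S_0)\\ \operatorname{tr}(V_\tau^{-2}S_0)&\operatorname{tr}(V_\tau^{-2})\end{pmatrix}$$
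be the Fisher information of the one-component model. Define
$$\Gamma(\tau)=\mathcal I(\tau)^{-1}+\left\{\frac{4(\theta^2-\tau)}{\operatorname{tr}(V_\tau^{-1}S_0)}+\frac{2(\theta^2-\tau)^2-2\theta^4}{p}\right\}\begin{pmatrix}1&0\\0&0\end{pmatrix}.\tag{3.1}$$
Write $\hat\tau$ for (2.2) evaluated at the fit.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $I\in\mathcal T$. At a stable approximate root,*
$$\Gamma(\hat\tau)^{-1/2}\begin{pmatrix}\tilde\theta^2-\theta^2\\ \tilde\sigma^2-\sigma^2\end{pmatrix}\Rightarrow N(0,I_2).$$
*The eigenvalues of $\Gamma(\hat\tau)$ are of exact order $1/n$, and $(\theta^2,\sigma^2)$ may be replaced in $\Gamma$ by their estimates.*

In the one-component model $\hat\tau=\theta^2+o_P(1)$. Its covariance $\Gamma(\theta^2)$ is the Gaussian working covariance with $2\theta^4/p$ subtracted from the first entry.

### 3.2 Comparison with the one-component estimator

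Define the likelihood gain and the alignment of the effects by
$$G=\frac2n\{\ell(\hat V)-\ell(V_{\theta^2})\},\qquad d_n=\max_{M\in\mathcal T,\ \|M\|\le1}\Big|b^\top Mb-\theta^2\frac{\operatorname{tr}M}{p}\Big|.$$
Up to $o_P(1)$, $G$ is the likelihood ratio statistic against the one-component model, divided by $n$. The quantity $d_n$ measures the failure of decoupling along the added matrices. Call a fit *competitive* if $\ell(\hat V)\ge\sup\ell-o_P(n)$, where the supremum is over some fixed neighbourhood of $V_{\theta^2}$ in the model.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $I\in\mathcal T$.*

*(i) At a competitive approximate root, $G\ge\kappa d_n^2-o_P(1)$ for a constant $\kappa>0$, and*
$$-o_P(1)\le\hat\tau\le\theta^2-\sigma^2G+o_P(1).$$

*(ii) For all $0\le\tau\le\theta^2$, we have $\Gamma(\tau)\preceq\Gamma(\theta^2)$. If $\nu<1$, then*
$$\lambda_{\min}\{\Gamma(\theta^2)-\Gamma(\tau)\}\gtrsim(\theta^2-\tau)^2/n$$
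*with probability tending to one.*

Thus the added matrices do not increase the asymptotic variance for $h^2$, or for any other smooth function of $(\theta^2,\sigma^2)$. If $\nu<1$ and $\liminf d_n>0$, they reduce it strictly. Failure of decoupling, which causes bias in a one-matrix model, is the source of the gain here. The restriction $\nu<1$ is needed because, when $n_E=0$, all these fits reproduce the least squares estimators.

The next result supplies fits to which Theorems 3 and 4 apply for every direction of $\beta$. Its last part uses a condition on the weights alone.

**(E)** For every $K'$ there is $\eta>0$ such that, for large $n$, each $P\in\mathcal T$ with $0\prec P\preceq K'I$ and $\operatorname{tr}P^{-2}\le K'p$ satisfies $P\succeq\eta I$.

For example, adding the standard relatedness matrix to $S_0$ gives $\mathcal T=\operatorname{span}(I,\Sigma)$. This satisfies (E) for an autoregressive $\Sigma$, since a fraction of order $\sqrt x$ of its eigenvalues lies within $x$ of each end of the spectrum.

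**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, $I\in\mathcal T$, and $\epsilon$ is small enough.*

*(i) If $T^2\in\mathcal T$ for all $T\in\mathcal T$, the maximiser of $\ell$ over $\mathcal V_\epsilon$ is a stable competitive root.*

*(ii) For any $\mathcal T$, if $\theta^2/\sigma^2$ is below a positive constant, there is a local maximiser near $\sigma^2I$ that is a stable competitive root.*

*(iii) In case (a) under (E), the maximiser of $\ell$ over $\mathcal V_\epsilon$ is a competitive root. A draw from the density proportional to $\exp(n^{-3/4}\ell)$ on $\mathcal V_\epsilon$ is a stable competitive approximate root.*

The random draw in (iii) only serves to break near-ties between separate maxima.

With population whitening, the variance is determined by the prediction error of the fitted model.

**Corollary 1.** *In case (a) of Theorem 3, let $\mathcal E=n/\operatorname{tr}\hat V^{-1}$. Up to $o_P(1)$,*
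$$\mathcal E=\sigma^2+(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)=\sigma^2+\frac{c\mathcal E}{p}\operatorname{tr}\{\hat T(\hat T+c\mathcal EI)^{-1}\},$$
$$n\Gamma(\hat\tau)=2\begin{pmatrix}c\mathcal E^2+2\theta^2\mathcal E&-c\mathcal E^2\\-c\mathcal E^2&(c-1)\mathcal E^2+2\sigma^2\mathcal E\end{pmatrix}.$$
*If $\theta^2+\sigma^2=1$, the resulting estimator of $h^2$ has asymptotic variance*
$$n^{-1}\{2(c-h^4)\mathcal E^2+4h^2(1-h^2)\mathcal E\}.$$

As an illustration, take $c=2$ and $h^2=1/2$. Suppose that all effects lie in an independent region holding a tenth of the variants. The one-component estimator has variance $3.67/n$. Giving that region its own whitened component reduces this to $1.84/n$. If the region has been chosen badly, nothing is lost to first order.

## 4 When the sum of the components is valid

Call an estimator *universally consistent* if its error tends to zero in probability for every $\sigma^2>0$, every bounded sequence $b$ and every root. Let $\Pi$ be the Frobenius projection onto $\mathcal T$.

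**Theorem 5.** *Consider case (a) under Assumptions 1 and 2.*

*(i) The estimator $\hat\sigma^2$ is universally consistent if and only if $\|I-\Pi I\|\to0$.*

*(ii) Suppose that $I\in\mathcal T$. Then $\hat\theta^2_{\rm sum}$ is universally consistent if and only if*
$$\max_{T\in\mathcal T,\ \|T\|\le1}\|T^2-\Pi(T^2)\|\to0 .\tag{4.1}$$

By (i), no fixed number of diagonal weight matrices gives a robust residual variance unless LD is asymptotically absent. This covers reweighted and LD-stratified models.

A space of symmetric matrices closed under squaring is a Jordan algebra, so (4.1) is its asymptotic version. Separate whitened components for independent regions satisfy it. The space $\operatorname{span}(I,\Sigma)$ is closed under squaring only when $\Sigma$ has at most two distinct eigenvalues, and it violates (4.1) under autoregressive LD. In that setting, adding the standard relatedness matrix to $S_0$ makes the usual estimator inconsistent for some effects, while $\hat\theta^2_{\rm post}$ remains consistent for all of them. The proof shows that this bias is cubic in $\theta^2$ for weak signals.

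## 5 Discussion

The results suggest a simple procedure. Include the whitened similarity matrix, add other matrices that may describe the trait, fit without sign constraints, and report the posterior mean of the genetic variance. If sign constraints are imposed and bind, (2.3) restores root-$n$ consistency, but Theorem 4 no longer applies.

The variance comparison is with the whitened estimator. We do not claim to match a correctly specified model that omits $S_0$. By Corollary 1, the gain is small when the added matrices improve prediction only slightly.

The limit law and the comparison are proved for Gaussian genotypes, a fixed number of components and $p\asymp n$. For other designs we prove only consistency. Block-wise sample whitening and a growing number of components are not covered. The numbers in Section 3 are evaluations of the limit formula, and we report no simulations.

## Appendix A. Proofs of the main results

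### A.1 Conventions and auxiliary lemmas

*Conditioning.* Given $\Sigma_0$, the law of $Z$ is invariant under right rotations. In case (b), this holds because the normalised pooled genotype matrix is uniform on the Stiefel manifold and independent of $\Sigma_0$. We may therefore write $Z=Z_0O$, with $O$ an independent Haar matrix in $SO(p)$, and condition on $(\Sigma_0,Z_0)$. Then $S_0$, $b$ and $\mathcal T$ are nonrandom. Passing to subsequences, we may assume that $|b|$ is bounded and that the conclusions of (C2) in Appendix C hold deterministically.

*Truncation.* Let
$$\mathcal K=\{\vartheta:\ |\vartheta|\le K_0,\ \mathrm E\lambda_{\min}(V)\ge\epsilon/2\},$$
with $K_0$ large. By (C1), $\lambda_{\min}(V)>\epsilon/4$ except with exponentially small probability, for each $\vartheta\in\mathcal K$. Inside expectations, $V^{-1}$ means $\phi(V)$, where $\phi\ge0$ is smooth, compactly supported, and equal to $1/x$ from $\epsilon/4$ to beyond the bound on $\|V\|$. The logarithm is truncated similarly. All quantities below are polynomially bounded, so the exceptional event does not affect the stated errors.

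*Notation.* A *word* is a product of boundedly many factors $O$, $O^\top$, $V^{-1}$ and nonrandom matrices of bounded norm, or a bounded linear combination of such products. Put $\langle F\rangle=\mathrm E\operatorname{tr}F/p$. Write $F\simeq F'$ if $\|\mathrm EF-\mathrm EF'\|=O(1/n)$, uniformly on $\mathcal K$.

**Lemma 1.** *For a word $F$ and bounded nonrandom vectors $u,v$, the centred versions of*
$$\sqrt n\,u^\top Fv,\qquad\operatorname{tr}F,\qquad n^{-1/2}y^\top Fy,\qquad\log\det V$$
*have bounded moments of every order. If the nonrandom factors do not depend on $\vartheta$, these processes are uniformly $O_P(1)$ and asymptotically equicontinuous in $\vartheta$.*

From now on, $\tau,\omega,c_0,c_1$ denote the nonrandom quantities obtained by replacing each trace in their definitions by its expectation. The denominators are well behaved. Indeed, $\operatorname{tr}(V^{-1}S_0)\gtrsim n$. The matrix of the system for $(c_0,c_1)$ dominates $\|V\|^{-2}$ times the Gram matrix of $(I,S_0)$, whose eigenvalues are of order $n$ by (C2).

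These coefficients are therefore bounded and Lipschitz on $\mathcal K$. By Lemma 1, the replacement changes (2.3) by $O_P(1/n)$, uniformly. Define
$$U=V^{-1}Z,\qquad J=Z^\top V^{-1}Z,\qquad j=\langle J\rangle,\qquad\Theta=T+\omega I,\qquad R=I-\Theta J .$$
Then $j\asymp1$, $\tau=\langle TJ\rangle/j$, $\omega=1/j-\tau$ and $\langle R\rangle=0$.

For an antisymmetric matrix $B$, let $\partial_B$ denote differentiation along $Oe^{tB}$ at $t=0$. Since $\partial_BV=Z[B,\Theta]Z^\top$, with $\Xi_B=BR+\Theta BJ$ we have
$$\partial_BU=U\Xi_B,\qquad\partial_BJ=JBR-R^\top BJ,\qquad\partial_BR=R\Xi_B-BR .\tag{A.1}$$
Call a word $Y$ with $p$ columns *admissible* if
$$\partial_BY=Y\Xi_B+\sum_lP_lBQ_l$$
for words $P_l,Q_l$ with every $Q_l\simeq0$. This property is preserved under left multiplication by bounded nonrandom matrices.

**Lemma 2.** *The following hold uniformly on $\mathcal K$.*

*(i) $\Theta\succ0$, the matrix $H=\Theta^{-1}$ is bounded, $R\simeq0$ and $J\simeq H$. In particular, $U$ and $R$ are admissible.*

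*(ii) If $Y$ and $Y'$ are admissible, then*
$$Y^\top Y'\simeq j^{-1}\langle Y^\top Y'\Theta\rangle H^2,\qquad Z(T-\tau I)Y^\top\simeq0 .$$

*(iii) There are bounded scalars $k_R,k_U\ge0$ such that, for bounded nonrandom symmetric $M$,*
$$R^\top MR\simeq k_R\langle M\rangle H^2,\qquad U^\top U\simeq k_UH^2,\qquad JMJ\simeq HMH+k_R\langle MH^2\rangle H^2,$$
$$\omega=k_R\langle TH^2\rangle+sk_U+O(1/n).\tag{A.2}$$

Take $\vartheta=(1,0)$ in (iii) and put $\mu_k=\operatorname{tr}(S_0^k)/p$. This gives
$$Z^\top ZMZ^\top Z\simeq\mu_1^2M+(\mu_2-\mu_1^2)\langle M\rangle I .\tag{A.3}$$
Write $T=\langle T\rangle I+T^\circ$. Since $\mathrm EZT^\circ Z^\top=0$,
$$\mathrm E\|V\|_F^2=\|sI+\langle T\rangle S_0\|_F^2+\mu_1^2\|T^\circ\|_F^2+O(|\vartheta|^2).$$
By (C2) and Lemma 1, with probability tending to one,
$$\|V\|_F^2/n\asymp\|V\|^2\asymp|\vartheta|^2\quad\text{for all }\vartheta .\tag{A.4}$$
Also, $\lambda_{\min}(V)$ concentrates uniformly on bounded sets, by (C1) and a finite net. Hence $\mathcal V_\epsilon\subset\mathcal K$ with probability tending to one.

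Fix $w=(a,a')^\top$. Write $A=A_w$ and $C=c_1S_0+c_0I$, and define
$$N=aR^\top R+U^\top CU,\qquad L=V^{-1}CU-aU\Theta R .$$
Using $\Theta J=I-R$, we obtain
$$Z^\top AZ=aI-a(R+R^\top)+N,\qquad AZ=aU\Theta+L .\tag{A.5}$$

**Lemma 3.** *We have $N\simeq0$, and $N$ and $L$ are admissible. The matrix $\bar V=\tau S_0+sI$ is positive definite with bounded inverse. With $\bar C=C+aj^{-2}S_0$,*
$$V^{-1}\simeq\bar V^{-1},\qquad A\simeq\bar V^{-1}\bar C\bar V^{-1}.$$

### A.2 Proof of Theorem 1

By (A.5) and Lemmas 2 and 3, $Z^\top AZ\simeq aI$. Since $\mathrm E\operatorname{tr}A=a'p$,
$$\mathrm E\,y^\top Ay=p(a\theta^2+a'\sigma^2)+O(1),\qquad\mathrm E\operatorname{tr}(AV)=p(a\langle T\rangle+a's)+O(1).$$
Now $\Psi_V(S_w)=y^\top Ay-\operatorname{tr}(AV)$. Thus, uniformly on $\mathcal K$,
$$a(\tilde\theta^2-\theta^2)+a'(\tilde\sigma^2-\sigma^2)=p^{-1}(y^\top Ay-\mathrm E\,y^\top Ay)+O_P(1/n).\tag{A.6}$$
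The right side is uniformly $O_P(n^{-1/2})$ by Lemma 1. The last assertion follows from (2.4). ∎

We record what the likelihood equations imply. Put $\Lambda(M)=b^\top Mb-\langle TM\rangle$. Lemma 2(iii) gives
$$p^{-1}\mathrm E\Psi_V(ZMZ^\top)=\Lambda(HMH)+k_R\langle MH^2\rangle\Lambda(H^2)+(\sigma^2-s)k_U\langle MH^2\rangle+O(1/n).\tag{A.7}$$
Suppose that $I\in\mathcal T$ and that the fit is an approximate root. Then $\tilde\sigma^2=s+o_P(1)$, so $s=\sigma^2+o_P(1)$. Taking $M=I$ in (A.7) gives $\Lambda(H^2)=o_P(1)$. Consequently, at the fitted parameter,
$$s=\sigma^2+o_P(1),\qquad\Lambda(HMH)=o_P(1)\quad\text{uniformly over bounded }M\in\mathcal T.\tag{A.8}$$
The choices $M=I$ and $M=\Theta$ give
$$b^\top H^2b=\langle TH^2\rangle+o_P(1),\qquad b^\top Hb=\langle TH\rangle+o_P(1)=\tau j+o_P(1).\tag{A.9}$$

### A.3 Proof of Theorem 2

We transfer Theorem 1 for large $s$ and then continue analytically in $s$.

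Fix $w$ and a bounded nonrandom sequence $(s_0,T)$. Consider the error of $a\tilde\theta^2+a'\tilde\sigma^2$ at $(s,T)$, using the sample coefficients of Section 2.1. Multiply it by the normalised denominators in those coefficients and call the result $f_n(s)$. This is a polynomial in $s$, $\theta^2$, normalised traces and forms $y^\top Fy/n$.

For large real $s$, expand $V^{-1}$ in its Neumann series, which converges uniformly when $\|Z\|$ is bounded. For each resulting product $F$,
$$y^\top Fy=p\,b^\top Z^\top FZb+\sigma^2\operatorname{tr}F+o_P(n).$$
By Lemma 6 in Appendix B, the two terms have the same deterministic approximations as for Gaussian data. Theorem 1 therefore gives $f_n(s)=o_P(1)$ for every large fixed $s$.

On the event $ZTZ^\top+s_0I\succeq\epsilon I$, the function $f_n$ is analytic in $\operatorname{Re}s>s_0-\epsilon/2$. It is locally bounded there when $\|Z\|$ and $|y|^2/n$ are bounded. Vitali's theorem, applied along almost surely convergent subsequences, gives $f_n(s_0)=o_P(1)$ on this event. The denominators at $s_0$ are bounded below, so the error is $o_P(1)$ there.

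Finally, Lemma 6 preserves (A.4), and the estimators are Lipschitz on $\mathcal V_{\epsilon/2}$. A finite net gives uniformity on $\mathcal V_\epsilon$. ∎

### A.4 Proof of Theorem 3

By stability and equicontinuity, we may evaluate (A.6) at $\vartheta_n$ and condition on it. Along subsequences, (A.8) and (A.9) then hold with nonrandom errors $o(1)$. Put $x_k=b^\top H^kb$ for $k=0,1,2$.

**Step 1: a normal limit for arbitrary $b$.** By (A.5),
$$p^{-1/2}\{y^\top Ay-p(a\theta^2+a'\sigma^2)\}=\xi+2\varepsilon^\top AZb+p^{-1/2}(\varepsilon^\top A\varepsilon-\sigma^2\operatorname{tr}A)+o_P(1),\tag{A.10}$$
where $\xi=\sqrt p\,b^\top(N-2aR)b$. Define the vectors
$$h=Hb,\qquad g=Nb,\qquad r=Rb,\qquad r'=R\Theta b .$$
Then $Jb=h-Hr$ and $J\Theta b=b-Hr'$. Write $u\wedge v=uv^\top-vu^\top$.

Apply the integration by parts formula (B.1) with $\psi=e^{it\xi}$, first to $(F,u,v)=(N,b,h)$ and then to $(J,b,b)$. This gives
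$$\mathrm E(\xi e^{it\xi})=\frac{it}{j\sqrt p}\,\mathrm E(e^{it\xi}\partial_B\xi)+o(1),\qquad B=g\wedge h+2a(h-Hr)\wedge b .$$
By (A.1) and (B.2),
$$\frac{\partial_B\xi}{2\sqrt p}=g^\top Br+(\Theta g-ar')^\top B(h-Hr)+a(b-Hr')^\top Br .$$
Since $N\simeq0$ and $R\simeq0$, the inner products of $g$, $r$ and $r'$ with bounded nonrandom vectors are $O(n^{-1/2})$ in every moment. Expanding $B$ and dropping these products leaves
$$\frac{\partial_B\xi}{j\sqrt p}=\frac2j\Big\{(\Theta g-ar')^\top(x_2g-2ax_1Hr)-a\,r^\top(x_1g-2ax_0Hr)\Big\}+o_{L^1}(1).$$

By Lemmas 1 and 2(ii), each remaining inner product concentrates at a bounded multiple of $x_1$ if it involves $r'$, and of $x_2$ otherwise. The right side thus concentrates at a number $v_1$ that is a quadratic polynomial in $(x_0,x_1,x_2)$. Its only term containing $x_0$ is $4a^2k_Rx_2x_0$. The characteristic function of $\xi$ satisfies $\varphi'(t)=-tv_1\varphi(t)+o(1)$ locally uniformly, so $\varphi(t)=e^{-v_1t^2/2}+o(1)$.

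Given $O$, the noise terms in (A.10) form a Gaussian linear-quadratic form with $\|A\|$ bounded. They are asymptotically normal with conditional variance
$$4\sigma^2|aU\Theta b+Lb|^2+2\sigma^4\operatorname{tr}(A^2)/p .$$
By Lemma 2, this concentrates at an affine function of $(x_0,x_1,x_2)$, in which $x_0$ has coefficient $4a^2\sigma^2k_U$.

It follows that, uniformly over bounded $b$, (A.10) is asymptotically centred normal with variance $\mathcal P(x_0,x_1,x_2)$. Here $\mathcal P$ is a quadratic polynomial whose coefficients are bounded and do not depend on $b$, and
$$\partial\mathcal P/\partial x_0=4a^2(k_Rx_2+\sigma^2k_U).\tag{A.11}$$
The variance is at least $2\sigma^4\langle A^2\rangle-o(1)$. This is $\gtrsim|w|^2$ by the two trace constraints on $A$.

**Step 2: identifying $\mathcal P$.** Keep $\vartheta_n$ fixed and draw $b\sim N(0,T'/p)$, where $T'=T+tI\succeq0$. Then $x_k=\langle T'H^k\rangle+o_P(1)$. Also, $\sqrt p(|b|^2-\langle T'\rangle)$ is asymptotically normal with variance $2\langle T'^2\rangle$.

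On the other hand, given $O$ we now have $y\sim N(0,\Omega)$ with $\Omega=ZT'Z^\top+\sigma^2I$. Moreover, $\operatorname{tr}(A\Omega)=p(a\langle T'\rangle+a'\sigma^2)+O_P(1)$. Comparing the two resulting normal limits for $y^\top Ay$ gives
$$\mathcal P(\langle T'\rangle,\langle T'H\rangle,\langle T'H^2\rangle)+2a^2\langle T'^2\rangle=2\langle(A\Omega)^2\rangle+o(1).\tag{A.12}$$
Both sides are quadratic in $t$ with bounded coefficients. The identity therefore also holds at $t=0$, even if $T$ is indefinite.

**Step 3: evaluation at the root.** Return to the true $b$. By (A.9), $x_1$ and $x_2$ agree with the arguments in (A.12) at $t=0$, up to $o(1)$. By (A.2), the slope (A.11) is $4a^2\omega+o(1)$. Hence
$$\mathcal P(x_0,x_1,x_2)=2\langle(AV)^2\rangle-2a^2\langle T^2\rangle+4a^2\omega(\theta^2-\langle T\rangle)+o(1).$$
Since $Z^\top AZ\simeq aI$,
$$\langle(AV)^2\rangle=\langle AS_w\rangle=a^2\langle\Theta^2\rangle-a^2j^{-2}+\langle A\bar C\rangle+o(1).$$
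Lemma 3 and the trace constraints give $2\langle A\bar C\rangle=p\,w^\top\mathcal I(\tau)^{-1}w+o(1)$. Expanding $\langle\Theta^2\rangle$, we find
$$\mathcal P(x_0,x_1,x_2)=p\,w^\top\mathcal I(\tau)^{-1}w+2a^2(\omega^2-j^{-2}+2\omega\theta^2)+o(1).\tag{A.13}$$

Substitute $\omega=1/j-\tau$ and $pj=\operatorname{tr}(V_\tau^{-1}S_0)+o(n)$. The right side becomes $p\,w^\top\Gamma(\tau)w+o(1)$. Since $\hat\tau=\tau+o_P(1)$, the theorem follows from (A.6) and the Cramér–Wold device. ∎

### A.5 Proof of Theorem 4

*Part (i).* At $V_{\theta^2}$ we have $H=jI$ and $\Lambda(I)=0$. So (A.7) gives
$$\Psi(ZMZ^\top)=pj^2(b^\top Mb-\theta^2\langle M\rangle)+o_P(n).$$
The Hessian of $\ell/n$ is bounded nearby, with probability tending to one. A step of length proportional to $d_n$ then shows that $G\ge\kappa d_n^2-o_P(1)$.

At the fit, (A.9) and $H\succ0$ give $\tau\ge-o_P(1)$. We have $y^\top\hat V^{-1}y-n=\Psi_{\hat V}(\hat V)=o_P(n)$. Also $y^\top V_{\theta^2}^{-1}y=n+o_P(n)$, because $\mathrm E\,yy^\top=V_{\theta^2}$. Thus
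$$nG=\log\det V_{\theta^2}-\log\det\hat V+o_P(n).$$
By (2.2) and (A.8), $\operatorname{tr}(V_\tau\hat V^{-1})=n+o_P(n)$. Apply the inequality $\log\det Q\le\operatorname{tr}Q-n$ to $V_\tau\hat V^{-1}$ and to $V_{\theta^2}V_\tau^{-1}$, and add. This gives
$$G\le(\theta^2-\tau)\,n^{-1}\operatorname{tr}(S_0V_\tau^{-1})+o_P(1).$$
The last normalised trace is bounded away from zero and is at most $\sigma^{-2}+o_P(1)$. Since $G\ge-o_P(1)$, the claim follows.

*Part (ii).* Fix $w=(a,a')^\top$ and put $\delta=\theta^2-\tau$. Choose $Q=V_{\theta^2}^{-2}(e_1S_0+e_0I)$ with $\operatorname{tr}(QS_0)=a$ and $\operatorname{tr}Q=a'$. All matrices involved commute, and
$$w^\top\mathcal I(\theta^2)^{-1}w=2\operatorname{tr}(Q^2V_{\theta^2}^2)=2\operatorname{tr}(Q^2V_\tau^2)+4\delta\operatorname{tr}(Q^2V_\tau S_0)+2\delta^2\operatorname{tr}(Q^2S_0^2).$$
The first two terms are bounded below by Bessel's inequality and the Cauchy–Schwarz inequality:
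$$2\operatorname{tr}(Q^2V_\tau^2)\ge w^\top\mathcal I(\tau)^{-1}w,\qquad\operatorname{tr}(Q^2V_\tau S_0)\ge\frac{a^2}{\operatorname{tr}(V_\tau^{-1}S_0)}.$$
For the third,
$$\operatorname{tr}(Q^2S_0^2)=\frac{a^2}{p}+\Big\|Z^\top QZ-\frac apI\Big\|_F^2 .$$
Comparison with (3.1) yields
$$w^\top\{\Gamma(\theta^2)-\Gamma(\tau)\}w\ge2\delta^2\|Z^\top QZ-(a/p)I\|_F^2\ge0 .$$

Finally, $Z^\top QZ=f(Z^\top Z)$ with $f(x)=x(e_0+e_1x)/(\sigma^2+\theta^2x)^2$. This rational function is nonconstant unless $e_0=e_1=0$. If $\nu<1$, the limiting spectrum has a continuous part by (C2). By compactness, the squared norm above is then $\gtrsim n(e_0^2+e_1^2)\gtrsim|w|^2/n$. ∎

### A.6 Proof of Theorem 5

*Sufficiency.* If $\|I-\Pi I\|\to0$, every root has $\Psi(S_0)=o_P(n)$. Then $\hat\sigma^2=\tilde\sigma^2+o_P(1)$, and Theorem 1 applies.

Under (4.1), $\Pi(\Theta^2)=\Theta^2+o(1)$. Taking this matrix as $M$ in (A.8) gives $\Lambda(I)=\theta^2-\hat\theta^2_{\rm sum}=o_P(1)$.

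For necessity, take $\sigma^2=1$ and a small fixed $\theta^2$. We use the root given by Lemma 4 in Appendix B.

*Necessity in (i).* Let $\kappa=c/(1+c\langle\Pi I\rangle)$ and $S=I-\kappa Z(\Pi I)Z^\top$. In case (a), both $\mu_1$ and $\mu_2-\mu_1^2$ tend to $1/c$. So (A.3) gives
$$\mathrm EZ^\top SZ=\kappa c^{-2}(I-\Pi I)+o(1),\qquad\operatorname{tr}S/n=\kappa/c+o_P(1).$$
The matrix $I-\Pi I$ is orthogonal to $\mathcal T$. Substitution in (B.3) therefore gives
$$\hat\sigma^2-1=b^\top(I-\Pi I)b+O(\theta^4)+o_P(1).$$
Take $b$ along an eigenvector of $I-\Pi I$ with eigenvalue of largest modulus. Consistency for every small $\theta$ forces $\|I-\Pi I\|\to0$.

*Necessity in (ii).* Let $(T_k)$ be a basis of $\mathcal T$ with $\langle T_kT_l\rangle=\delta_{kl}$. Write $\Pi^\perp=1-\Pi$ and define
$$T_b=\Pi(pbb^\top)=\sum_k(b^\top T_kb)T_k,\qquad\Phi(b)=b^\top\Pi^\perp(T_b^2)\,b .$$
In the next calculation we omit $o_P(1)$ terms. At the root, $\|T\|=O(\theta^2)$, $H=c^{-1}I+O(\theta^2)$ and $|\Lambda(M)|\lesssim\theta^2\|M\|$. Hence (A.8) gives $\Lambda(T_k)=O(\theta^4)$, that is, $T=T_b+O(\theta^4)$.

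Next, $\Theta^2-\Pi^\perp(T^2)$ belongs to $\mathcal T$, and $\langle T\,\Pi^\perp(T^2)\rangle=0$. A second use of (A.8) gives
$$\theta^2-\hat\theta^2_{\rm sum}=\Lambda(H\Theta^2H)=\Lambda\{H\,\Pi^\perp(T^2)H\}=c^{-2}\Phi(b)+O(\theta^8).$$
The function $\Phi$ is homogeneous of degree six. Universal consistency therefore forces $\sup_{|b|\le1}|\Phi(b)|\to0$.

It remains to deduce (4.1). Take $T\in\mathcal T$ with $0\preceq T\preceq2I$, a unit vector $u$, and $0<t\le1$. Let
$$b=p^{-1/2}T^{1/2}z+\sqrt t\,u,\qquad z\sim N(0,I_p).$$
For each bounded nonrandom $M$, we have $b^\top Mb=\langle TM\rangle+t\,u^\top Mu+o_P(1)$. The function $\Phi$ is a polynomial in boundedly many such forms, and $T$ is orthogonal to the range of $\Pi^\perp$. Thus
$$\Phi(b)=t\,u^\top\Pi^\perp\{(T+tT_u)^2\}u+o_P(1).$$
The left side tends to zero, so $|u^\top\Pi^\perp(T^2)u|\le O(t)+o(1)$. This holds for all sequences $T,u$ and every $t$. Adding $I$ to $T$ does not change $\Pi^\perp(T^2)$, so the restriction $T\succeq0$ is harmless. This proves (4.1). ∎

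### A.7 Proof of Proposition 1

*Part (i).* The space $\mathcal T$ contains every polynomial in any one of its elements. In particular it contains $H$, and it contains the projection $P$ onto the negative eigenspaces of $T_b$. Since $\langle T_bP\rangle=b^\top Pb\ge0$, we have $T_b\succeq0$.

Put $V_*=ZT_bZ^\top+\sigma^2I$. As $b^\top Hb=\langle T_bH\rangle$, Lemmas 1 and 2 give
$$y^\top V^{-1}y=\operatorname{tr}(V_*V^{-1})+o_P(n)$$
uniformly on $\mathcal V_\epsilon$. Up to $o_P(n)$, the difference $\ell(V_*)-\ell(V)$ is thus a Gaussian Kullback–Leibler divergence, which is $\gtrsim\|V-V_*\|_F^2$. By (A.4), the maximiser approaches $(\sigma^2,T_b)$, an interior point.

*Part (ii).* This is Lemma 4, after rescaling to $\sigma^2=1$. For small $\theta^2$, the ball in that lemma contains a neighbourhood of $V_{\theta^2}$.

*Part (iii).* Let $V$ maximise $\ell$ over $\mathcal V_\epsilon$ up to $o_P(n)$. By Lemma 1,
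$$y^\top V^{-k}y\ge\sigma^2\operatorname{tr}V^{-k}-o_P(n),\qquad k=1,2.$$
Comparison with $\ell(I)$ bounds the average of $\log\lambda_i+\sigma^2/\lambda_i$ over the eigenvalues of $V$. The summands are bounded below. By (A.4), a fixed fraction of the eigenvalues are of order $\|V\|$. Hence $\|V\|\le K_1$, with $K_1$ free of $\epsilon$.

If $\epsilon\le1/(3K_1)$, the direction $+I$ is feasible, so $\Psi_V(I)\le o_P(n)$. This gives $\sigma^2\operatorname{tr}V^{-2}\le\operatorname{tr}V^{-1}+o_P(n)$, and therefore $\operatorname{tr}V^{-2}\le2n/\sigma^4$. Lemma 5 then yields $V\succeq\epsilon_1I$, with $\epsilon_1$ free of $\epsilon$.

Take also $\epsilon\le\epsilon_1/3$. All near-maximisers then stay a fixed distance from the boundary. They are approximate roots, and the exact maximiser is a root.

The set $\mathcal V_\epsilon$ is bounded and convex and contains a fixed ball, and $\ell/n$ is Lipschitz on it. The random draw therefore has log-likelihood within $O_P(n^{3/4}\log n)$ of the maximum. With probability tending to one it lies in the nonrandom set
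$$\mathcal K_1=\{\vartheta\in\mathcal K:\ \mathrm E\lambda_{\min}(V)\ge2\epsilon,\ \mathrm E\lambda_{\max}(V)\le1/(2\epsilon)\},$$
and $\mathcal K_1\subset\mathcal V_\epsilon$. On $\mathcal K_1$, Lemma 1 gives $n^{-3/4}(\ell-\mathrm E\ell)=o_P(1)$ uniformly. So the conditional law of the draw is within $o_P(1)$, in total variation, of a nonrandom law. A maximal coupling proves stability. ∎

### A.8 Proof of Corollary 1

Let $m_0$ and $m_1$ be the limits of $\operatorname{tr}V_\tau^{-1}/n$ and $\operatorname{tr}(V_\tau^{-1}S_0)/n$, as functions of $(\tau,\sigma^2)$. The Marchenko–Pastur equation and $\tau m_1+\sigma^2m_0=1$ give
$$\tau=\frac c{m_1}-\frac c{m_0},\qquad\sigma^2=\frac{1-c}{m_0}+\frac{cm_1}{m_0^2}.$$
By Lemma 3, up to $o_P(1)$ we have $\mathcal E=1/m_0$, $j=m_1/c$ and $\omega=c\mathcal E$.

The matrix $2\mathcal I(\tau)/n$ tends to $-\partial(m_1,m_0)/\partial(\tau,\sigma^2)$. Differentiating the inverse map above gives
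$$n\,\mathcal I(\tau)^{-1}=2\begin{pmatrix}1/(cj^2)&-c\mathcal E^2\\-c\mathcal E^2&(c-1)\mathcal E^2+2\sigma^2\mathcal E\end{pmatrix}+o_P(1).$$
The variance formulas follow from (A.13) and the delta method.

For the prediction error, write
$$\Sigma^{1/2}(\hat\beta-\beta)=-(I-TJ)b+p^{-1/2}TU^\top\varepsilon .$$
Since $I-TJ=\omega H+THR$, Lemma 2 shows that $(I-TJ)^\top(I-TJ)$ is $\simeq$ a multiple of $H^2$. By (A.8) and (A.9), we may replace $bb^\top$ by $T/p$ and $\sigma^2$ by $s$ in the expected squared norm. Up to $o_P(1)$, the squared norm is then
$$\langle T-TJT\rangle=\omega\langle TH\rangle=\omega\tau j=\mathcal E-\sigma^2 .\qquad∎$$

## Appendix B. Proofs of the auxiliary lemmas

### B.1 Proof of Lemma 1

Fourier inversion and Duhamel's formula bound the first two derivatives of $V\mapsto\phi(V)$:
$$\|D\phi[S]\|_F\lesssim\|S\|_F,\qquad\|D\phi[S]\|\lesssim\|S\|,\qquad\|D^2\phi[S,S']\|_F\lesssim\|S\|\,\|S'\|_F .$$
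Thus a word $F_\vartheta$ is $O(1)$-Lipschitz in $O$ for the Frobenius norm. The increment $F_\vartheta-F_{\vartheta'}$ has operator norm and Lipschitz constant $O(|\vartheta-\vartheta'|)$.

Now (C1) bounds all centred moments of $\sqrt n\,u^\top Fv$ and $\operatorname{tr}F$. It bounds the $L^k$ norms of their centred increments by $O(|\vartheta-\vartheta'|)$. The truncated log-determinant is handled in the same way.

Given $O$, the form $y^\top Fy$ is a Gaussian polynomial of degree two. Its mean is $p\,b^\top Z^\top FZb+\sigma^2\operatorname{tr}F$, and its variance is $O(n\|F\|^2)$. Hypercontractivity gives the same bounds for it. Kolmogorov's continuity criterion on the finite-dimensional parameter ball completes the proof. ∎

### B.2 Proof of Lemma 2

We use integration by parts for Haar measure, in the manner of Pastur and Vasilchuk (2000). Let $F$ be a word with $p$ rows and $\partial_BF=\sum_lP_lBQ_l$. Let $u,v$ be bounded nonrandom vectors, and let $\psi$ be smooth with $|\psi|\le1$. Invariance gives
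$$\sum_k\mathrm E\,\partial_{e_k\wedge v}(\psi\,e_k^\top Fu)=0 ,$$
where $(e_k)$ is the standard basis. Moreover,
$$\sum_ke_k^\top P(e_k\wedge v)Qu=(\operatorname{tr}P)\,v^\top Qu-v^\top P^\top Qu .$$
Traces fluctuate by $O(1)$. Therefore
$$\sum_l\langle P_l\rangle\,\mathrm E(\psi\,v^\top Q_lu)=-p^{-1}\mathrm E\,\partial_{Fu\wedge v}\psi+O(1/n).\tag{B.1}$$
Taking $\psi=1$ gives $\sum_l\langle P_l\rangle Q_l\simeq0$. The same identities hold for differentiation along $e^{tB}O$.

*(i)* Take $F=J$. By (A.1) and $\langle R\rangle=0$, we get $jR\simeq0$. Thus $\Theta\,\mathrm EJ=I+O(1/n)$. Since $\mathrm EJ$ is bounded and positive semi-definite, and $\Theta$ is bounded, the claims follow.

*(ii)* Take $F=Y^\top Y'$. Then
$$\partial_BF=FBR+F\Theta BJ-R^\top BF-JB\Theta F+\text{further terms}.$$
In each further term, the whole factor on one side of $B$ is $\simeq0$. These terms do not contribute to (B.1). Hence $j\Theta F\simeq\langle F\Theta\rangle H$, which is the first claim.

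For the second, differentiate $OY^\top$ along $e^{tB}O=Oe^{tO^\top BO}$. The derivative is
$$BOY^\top-(OR^\top O^\top)BOY^\top-(OJO^\top)BO\Theta Y^\top-\sum_l(OQ_l^\top O^\top)BOP_l^\top .$$
So $O(I-j\Theta)Y^\top\simeq0$. Multiply by $Z_0$ and use $I-j\Theta=-j(T-\tau I)$.

*(iii)* By (ii), we can choose $k_R,k_U\ge0$ with $R^\top HR\simeq jk_RH^2$ and $U^\top U\simeq k_UH^2$. Since $R\Theta=\Theta R^\top$,
$$R\Theta R^\top=\Theta R^\top HR\Theta\simeq jk_RI .$$
Hence $\langle R^\top MR\Theta\rangle=jk_R\langle M\rangle+O(1/n)$, and (ii) gives the formula for $R^\top MR$. The formula for $JMJ$ follows from $J=H(I-R)$. Finally, insert these formulas in $J=JTJ+sU^\top U$ and use $H-HTH=\omega H^2$. This gives (A.2). ∎

### B.3 Proof of Lemma 3

By Lemma 2(ii), $N$ is $\simeq$ a multiple of $H^2$. The constraint $\langle Z^\top AZ\rangle=a$ and (A.5) give $\langle N\rangle=0$. Thus $N\simeq0$.

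Use (A.1), together with $\partial_BV^{-1}=-U[B,\Theta]U^\top$ and $\Xi_B\Theta R=[B,\Theta]R^\top R+\Theta BR$. These give
$$\partial_BN=N\Xi_B-R^\top BN-JB\Theta N,\qquad\partial_BL=L\Xi_B-U[B,\Theta]N .\tag{B.2}$$
So $N$ and $L$ are admissible.

Note that $Z(T-\tau I)Z^\top=V-\bar V$. Lemma 2(ii) with $Y=U$ gives $\bar VV^{-1}\simeq I$, which proves the claims about $\bar V$. With $Y=L$ it gives
$$(V-\bar V)A\simeq aZ(T-\tau I)\Theta U^\top .$$
Since $VA=CV^{-1}+aZ\Theta^2U^\top$ and $\Theta=(T-\tau I)+j^{-1}I$,
$$\bar VA\simeq CV^{-1}+aj^{-1}Z\Theta U^\top\simeq(C+aj^{-2}S_0)\bar V^{-1}.\qquad∎$$

### B.4 Weak signals

**Lemma 4.** *Let $\sigma^2=1$, and let $\mathcal T$ satisfy Assumption 2. If $\theta^2$ is below a positive constant, the maximiser of $\ell$ on a fixed small ball around $\vartheta=(1,0)$ is a stable root. It lies within $O(\theta^2)+o_P(1)$ of the centre. For bounded $S$ in the model,*
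$$\operatorname{tr}\{S(\hat V-I)\}=p\,b^\top Z^\top SZb+n\{O(\theta^4)+o_P(1)\}.\tag{B.3}$$

*Proof.* At the centre, $\Psi_I(S)=p\,b^\top Z^\top SZb+o_P(n)$. The derivative of $\Psi_V(S)$ in a bounded direction $S'$ is
$$\operatorname{tr}(V^{-1}SV^{-1}S')-2y^\top V^{-1}SV^{-1}S'V^{-1}y=-\operatorname{tr}(SS')+n\{O(\|V-I\|+\theta^2)+o_P(1)\}.$$
By (A.4), $\ell/n$ is strongly concave on a small ball. This locates the maximiser, and a Taylor expansion gives (B.3). The same bounds hold for $\mathrm E\ell/n$, so Lemma 1 gives stability. ∎

### B.5 Regular edges

**Lemma 5.** *Consider case (a) with $I\in\mathcal T$ and (E). For each $K'$ there is $\epsilon_1>0$ such that, with probability tending to one, every $V$ in the model with $0\prec V\preceq K'I$ and $\operatorname{tr}V^{-2}\le K'n$ satisfies $V\succeq\epsilon_1I$.*

*Proof.* By (A.4), $T$ ranges over a bounded set. Use the notation of (C3), and let $e$ be the left edge of $\mu_T$. We first show that $m'(e-\eta)\to\infty$ as $\eta\to0$, uniformly in $T$ for large $n$.

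Suppose that $m'(x)\le2K'$ at some $x\in(e-1,e)$, and put $m=m(x)$. Then $m\asymp1$. The matrix $P=I+(n/p)mT$ lies in $\mathcal T$, and it is positive definite by continuity from $x=-\infty$. Moreover,
$$0<m^2z_T'(m)=1-n^{-1}\operatorname{tr}(I-P^{-1})^2 .$$
So $\operatorname{tr}P^{-2}\lesssim p$, and (E) bounds $\|P^{-1}\|$. Hence $z_T''$ is bounded near $m$, while $z_T'(m)\ge1/(2K')$. By (C3), an interval of fixed length to the right of $x$ avoids the support. This proves the claim.

Choose $\epsilon_1$ so that $m'(e-4\epsilon_1)>2K'$ for all $T$. Take a finite net such that each $T$ has a net point $T_1$ with $\|Z(T-T_1)Z^\top\|\le\epsilon_1$. Let $e$ now be the edge for $T_1$. By (C3), $ZT_1Z^\top\succeq(e-\epsilon_1)I$ with probability tending to one.

If $0<\lambda_{\min}(V)\le\epsilon_1$, it follows that $V\preceq ZT_1Z^\top+(4\epsilon_1-e)I$. Then $\operatorname{tr}V^{-2}/n\ge m'(e-4\epsilon_1)-o_P(1)>K'$. ∎

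### B.6 Non-Gaussian entries

**Lemma 6.** *In the setting of Theorem 2, let $F$ be a product of a fixed number of factors $Z^\top Z$ and bounded nonrandom matrices. For nonrandom unit vectors $u$, both $u^\top Fu$ and $\operatorname{tr}F/p$ differ by $o_P(1)$ from their means under the Gaussian design.*

*Proof.* Truncate, centre and rescale the entries. By the norm bound in (C2), a high fixed truncation level changes $Z$ arbitrarily little in operator norm. We may therefore assume that the entries are bounded, with cumulants $\kappa_l$.

Let $Z_t=\sqrt t\,Z+\sqrt{1-t}\,Z'$, with $Z'$ an independent Gaussian design. Let $\psi$ be $u^\top Fu$ or its square. Since $\psi$ is a polynomial, the cumulant expansion (see Lytova and Pastur, 2009) is a finite sum:
$$\frac{d}{dt}\mathrm E\psi(Z_t)=\sum_{l\ge3}\frac{\kappa_l\,t^{l/2-1}}{2(l-1)!\,p^{l/2}}\sum_{i,k}\mathrm E\,\frac{\partial^l\psi}{\partial Z_{ik}^l}(Z_t).$$
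Each term of a derivative contains two factors that come from the two ends of a form $u^\top Fu$. These are $i$th or $k$th coordinates of vectors that do not depend on $(i,k)$. The norms of those vectors, and all other factors, are bounded by a fixed power of $1+\|Z_t\|$, which has bounded moments.

The inner sum is thus $O(p)$, and the whole derivative is $O(p^{-1/2})$. The first two moments of $u^\top Fu$ therefore agree asymptotically with the Gaussian ones. The Gaussian variance is $O(1/p)$ by the Poincaré inequality. Averaging over the coordinate vectors $u$ gives the claim for traces. ∎

## Appendix C. Preliminary random matrix results

**(C1)** (Meckes, 2019, Chapter 5.) If $f$ is $\lambda$-Lipschitz on $SO(p)$ for the Frobenius norm and $O$ is Haar distributed, then
$$\mathrm P\{|f(O)-\mathrm Ef(O)|>t\}\le2\exp\{-\kappa(p-2)t^2/\lambda^2\}$$
for an absolute constant $\kappa>0$.

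**(C2)** (Wachter, 1980; Bai and Silverstein, 2010.) Under Assumption 1, $\|S_0\|$ is bounded with probability tending to one. The spectral distribution of $S_0$ converges in probability to a Marchenko–Pastur or Wachter law with mean one and variance $1/c-\nu>0$. This law has a nonzero absolutely continuous part if $\nu<1$.

An $n\times p$ matrix with i.i.d. centred entries of variance $v$ and finite fourth moment has operator norm at most $\{1+o_P(1)\}\sqrt v(\sqrt n+\sqrt p)$.

**(C3)** Let $Z$ have independent $N(0,1/p)$ entries, with $p\asymp n$. Let $T$ be nonrandom, symmetric and bounded, possibly indefinite. There is a probability measure $\mu_T$ whose Stieltjes transform $m(z)$ satisfies $z=z_T(m(z))$, where
$$z_T(m)=-1/m+p^{-1}\operatorname{tr}[T\{I+(n/p)mT\}^{-1}].$$
It has the following properties.

- The spectral distribution of $ZTZ^\top$ approaches $\mu_T$ (Silverstein and Bai, 1995).
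- All eigenvalues of $ZTZ^\top$ lie within $o_P(1)$ of the support of $\mu_T$ (Fan and Johnstone, 2022).
- If $m\ne0$ is real, $I+(n/p)mT$ is invertible and $z_T'(m)>0$, then $z_T(m)$ is outside the support. Conversely, these conditions hold at $m=m(x)$ for every $x$ to the left of the support (Silverstein and Choi, 1995).
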